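# Second-Order Limits for the Matrix Tensor Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix tensor product model contains the spiked Wigner, spiked Wishart and multiview models. Reeves proved that a single-letter formula approximates its normalized mutual information with error $O(n^{-1/5})$. For bounded i.i.d. rows of fixed dimension, we identify this error exactly to order $n^{-1/2}$. It equals $-n^{-1/2}\,\mathbb E\max_Q G_Q+o(n^{-1/2})$, where $G$ is an explicit Gaussian process indexed by the optimizers of the formula. The result holds for every coupling matrix, with no assumption of convexity, uniqueness or nondegeneracy. It also gives the limit law of the free energy and the limiting MMSE at every phase transition and throughout a window of width $n^{-1/2}$. For almost every parameter, we show that the error is $O(1/n)$.

The proof combines a cavity analysis slightly away from the transition with a short-time comparison principle, applied conditionally on most of the data.

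## 1 Introduction

Spiked matrix models are standard test cases for principal component analysis, clustering and community detection. In the Bayes optimal setting, variational formulas give their mutual information to leading order. These formulas are least informative at first-order phase transitions. There the optimizer is not unique, and the leading term determines neither the minimum mean-squared error (MMSE) nor the width of the transition. Both are governed by the next term, which this paper computes.

### 1.1 The matrix tensor product and its approximation formula

Let $(X_i,Z_i)_{i\le n}$ be i.i.d. copies of $(X_0,Z_0)\sim P_0$, where $X_0\in\mathbb R^d$ is bounded and $Z_0$ is side information. Let $X$ be the $n\times d$ matrix with rows $X_i$, and put $\Sigma=\mathbb E X_0X_0^\top$. For $\theta=(R,S)\in\mathbb S_+^d\times\mathbb S_+^{d^2}$, one observes $Z$ and
$$Y_\theta=\big(XR^{1/2}+W,\ \ n^{-1/2}X^{\otimes2}S^{1/2}+W'\big),$$
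where $W,W'$ are independent standard Gaussian matrices. The *free energy* $F_n(\theta)$ is the log-likelihood ratio of $Y_\theta$ given $Z$ against pure noise, evaluated at the data. Put
$$\mathcal D_n=\tfrac1n\mathbb EF_n,\qquad \xi_\theta(Q)=R\cdot Q+S\cdot Q^{\otimes 2},\qquad \psi(A)=\mathcal D_1(A,0),$$
$$f(\theta)=\max_{0\preceq Q\preceq\Sigma}\ \inf_{A\succeq R}\big\{\psi(A)-\tfrac12A\cdot Q+\tfrac12\xi_\theta(Q)\big\}.\tag{1}$$
The mutual information $\mathcal I_n=\frac1nI(X;Y_\theta\mid Z)$ and the approximation formula of Reeves [1] are
$$\mathcal I_n=\tfrac12\mathbb E\,\xi_\theta(X^\top X/n)-\mathcal D_n,\qquad \hat{\mathcal I}_n=\tfrac12\mathbb E\,\xi_\theta(X^\top X/n)-f .$$
Theorem 1 of [1] states that $|\mathcal I_n-\hat{\mathcal I}_n|\le C(d^2+d^4\rho^4\|S\|)n^{-1/5}$ when $|X_i|\le\sqrt d\rho$ with $\rho\ge1$.

### 1.2 Overview of contributions

- Theorem 1 replaces this bound by the exact coefficient of $n^{-1/2}$, at every $(R,S)$. The optimizers may be degenerate, incomparable or infinite in number. The case $R=0$ and priors with symmetries are included.
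- Theorem 2 shows that $n(\hat{\mathcal I}_n-\mathcal I_n)$ converges for every $S$ and almost every $R$.
- Theorem 3 removes the uniqueness assumption from the MMSE limit in [1, Theorem 2], for bounded priors.

Throughout, $d$ and $P_0$ are fixed. We do not address growing $d$ or non-identically distributed rows, both of which [1] allows.

The main difficulty is that the overlap does not concentrate at a transition. We trade a fraction $\tau=(\log n)^{-4}$ of the tensor observation for a linear observation that favors one optimizer. The resulting free energies are jointly Gaussian in the limit. A comparison principle then recovers the original free energy as their maximum, with error $o(\sqrt n)$.

### 1.3 Related work

The leading term was established for the spiked Wigner and Wishart models in [2, 3, 4]. Hamilton–Jacobi methods [5, 6, 7] extend it to higher-order tensors, and [6] gives a rate $n^{-1/14}$ in a local $L^1$ norm for a class of such models. See [8] for further generalizations and [9] for slowly growing rank. Chen and Issa [10] relate overlap concentration to differentiability of the limit.

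The closest result is due to El Alaoui, Krzakala and Jordan [11]. For the rank-one spiked Wigner model they compute the $1/n$ correction where the limit is twice differentiable, excluding symmetric priors above the threshold. They also expect fluctuations of order $\sqrt n$ above the threshold. Theorem 1 gives the limit law at that scale, and Theorem 2 is a matrix version of their correction. Random Gaussian selection among phases is known for mean-field models with site disorder [12]. We know of no earlier computation of the second-order term at a first-order transition of a spiked matrix model.

We borrow several tools:

- the cavity method [13] and tilting by a power of the partition function [14];
- the interpolation for fluctuations of Guerra and Toninelli [15];
- continuous-time I-MMSE identities [16], which [1] applied to overlap concentration;
- convexity of $\mathcal D_n$ [17], used to handle nonconvex couplings in [7];
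- tangent and secant arguments, as in Camilli, Contucci and Mingione [18].

### 1.4 Notation

We write $A\cdot B$ for the trace inner product, $|\cdot|$ for its norm, and $\|\cdot\|$ for the spectral norm. Brackets $\langle\cdot\rangle$ average over independent posterior samples (replicas) $x^1,x^2,\dots$, and $Q_{ij}=x^{i\top}x^j/n$. Jointly with the data, $X$ has the law of one more replica. Constants $c,C>0$ do not depend on $n$, which is always taken large.

We write $U=\widetilde O(\sigma)$ if $\|U\|_{L^p}\le n^\varepsilon\sigma$ for all $p,\varepsilon>0$ and large $n$, uniformly over the family considered. For the variables below, this is equivalent to $\mathbb P(|U|>n^\varepsilon\sigma)\le n^{-p}$ for all $p,\varepsilon$ and large $n$. Such bounds survive conditional expectations and maxima over polynomially many variables.

Put $\xi=\xi_{(0,S)}$. If $S=\sum_l\mathrm{vec}(B_l)\mathrm{vec}(B_l)^\top$, then
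$$\xi(Q)=\tfrac12Q\cdot\mathcal LQ,\qquad \mathcal LQ=\sum_l(B_lQB_l^\top+B_l^\top QB_l).$$
The map $\mathcal L$ is self-adjoint and completely positive: applied blockwise, it preserves positive semidefinite (PSD) block matrices.

## 2 Statement of main results

### 2.1 Mutual information

For $A\succeq0$ and $g\sim\mathcal N(0,A)$ independent of $(X_0,Z_0)$, let
$$\Psi_A(g)=\log\int e^{u^\top(AX_0+g)-u^\top Au/2}P_0(du\mid Z_0),\qquad m_A=\nabla_g\Psi_A,\qquad \Gamma_A=\nabla^2_g\Psi_A .$$
Then $\psi(A)=\mathbb E\Psi_A$ and $2\nabla\psi(A)=M(A):=\mathbb E\,m_Am_A^\top$.

**Definition 1.** A matrix $Q\succeq0$ is a *phase* of $\theta$ if, for $A=R+\mathcal LQ$,
$$Q=M(A),\qquad \psi(A)-\tfrac12\xi(Q)=f(\theta).$$
We call $A$ its *effective SNR*. The set $\mathcal Q^\star(\theta)$ of phases is nonempty and compact (Lemma 3).

For jointly Gaussian $g_i\sim\mathcal N(0,A_i)$ with $\mathbb Eg_1g_2^\top=J$, define
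$$\chi(A_1,A_2;J)=\mathrm{Cov}\big(\Psi_{A_1}(g_1),\Psi_{A_2}(g_2)\big),\qquad M(A_1,A_2;J)=\mathbb E\,m_{A_1}(g_1)m_{A_2}(g_2)^\top .$$
Let $\mathcal P(Q_1,Q_2)$ be the set of $P$ with $\begin{pmatrix}Q_1&P\\P^\top&Q_2\end{pmatrix}\succeq0$.

**Definition 2.** For phases $Q_1,Q_2$ and $s\in[0,1)$, let $P_s\in\mathcal P(Q_1,Q_2)$ solve $P=sM(A_1,A_2;R+\mathcal LP)$. Let $(G_Q)_{Q\in\mathcal Q^\star(\theta)}$ be the continuous centered Gaussian process with
$$\mathbb E\,G_{Q_1}G_{Q_2}=\int_0^1\chi(A_1,A_2;R+\mathcal LP_s)\,ds .$$

Section 3.3 shows that $P_s$ is unique and that $G$ exists. Call a pair $h$ of symmetric matrices *two-sided* if $\theta\pm\varepsilon h$ is a PSD pair for small $\varepsilon$.

**Theorem 1.** *For every $\theta$ and every two-sided $h$,*
$$\frac{F_n(\theta+h/\sqrt n)-nf(\theta)}{\sqrt n}\ \longrightarrow\ \max_{Q\in\mathcal Q^\star(\theta)}\big\{G_Q+\tfrac12\xi_h(Q)\big\}\tag{2}$$
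*in distribution, and the means converge. In particular,*
$$\mathcal I_n(\theta)=\hat{\mathcal I}_n(\theta)-\frac1{\sqrt n}\,\mathbb E\max_{Q\in\mathcal Q^\star(\theta)}G_Q+o(n^{-1/2}).$$
*The expected maximum is positive if and only if $\theta$ has more than one phase.*

To state the next result, let $r(A,S)$ be the spectral radius of the completely positive map $\mathcal KV=\mathbb E[\Gamma_A(\mathcal LV)\Gamma_A]$ on $\mathbb R^{d\times d}$.

**Theorem 2.** *Suppose that $R\succ0$, that $\theta$ has a single phase, and that its effective SNR satisfies $r(A,S)<1$. Then $n(\hat{\mathcal I}_n-\mathcal I_n)(\theta)$ converges to the finite limit (25). For every $S$, these assumptions hold for Lebesgue-almost every $R$.*

### 2.2 MMSE matrix

For a random matrix $U$, let $\mathsf{MMSE}(U)=\mathbb E(U-\hat U)^\top(U-\hat U)$, where $\hat U$ is the posterior mean.

**Theorem 3.** *The maximum in (2) is almost surely attained at a single point $Q_h$. For the observations at $\theta+h/\sqrt n$ and every two-sided $(R',S')$,*
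$$\frac{R'\cdot\mathsf{MMSE}(X)}n+\frac{S'\cdot\mathsf{MMSE}(X^{\otimes2})}{n^2}\longrightarrow R'\cdot(\Sigma-\mathbb EQ_h)+S'\cdot\big(\Sigma^{\otimes2}-\mathbb E[Q_h^{\otimes2}]\big).$$

For example, if there are exactly two phases and $h=0$, each has weight $1/2$.

### 2.3 Overlap concentration

**Definition 3.** A bounded family of pairs $(\theta,Q)$, possibly depending on $n$, is *regular* if $Q=M(A)$ for $A=R+\mathcal LQ$ and, for some $\delta=cn^{-1/3}$:

1. $R\succeq2\delta I$;
2. $r(A,S)\le1-\kappa$ for some $\kappa>0$ with $1/\kappa=\widetilde O(1)$;
3. $\mathcal D_n(R+V,S)-\mathcal D_n(R,S)-\frac12V\cdot Q=\widetilde O(n^{-1/2})$ for symmetric $V$ with $\|V\|\le2\delta$.

**Theorem 4.** *(a) In a regular family, $Q_{12}-Q=\widetilde O(n^{-7/24})$.*

*(b) Suppose two regular problems share $X,Z,S,W'$, and the rows of their linear noises $W_iR_i^{1/2}$ form i.i.d. Gaussian pairs with cross-covariance $J$. If $x,x'$ are replicas from the two problems, then $x^\top x'/n=P_1+\widetilde O(n^{-1/8})$, where $P_1$ is the unique solution in $\mathcal P(Q_1,Q_2)$ of $P=M(A_1,A_2;J+\mathcal LP)$.*

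## 3 Properties and examples

### 3.1 Properties of the free energy

An observation $\Phi(X)+W$ is described by its kernel $k(x,x')=\Phi(x)\cdot\Phi(x')$, and kernels of independent observations add. Our kernel is $n\xi_\theta(x^\top x'/n)$. Let $L$ be the likelihood ratio and $\mathbb E_W$ the expectation under pure noise. If $k$ moves with velocity $\dot k$ and $\varphi$ is a function of $q$ replicas, Gaussian integration by parts gives
$$\frac d{ds}\mathbb E_W[L^{1+a}\langle\varphi\rangle]=\mathbb E_W\Big[L^{1+a}\Big\langle\varphi\Big(\sum_{i<j\le q}\dot k_{ij}+(1+a-q)\sum_{i\le q}\dot k_{i,q+1}+\tbinom{1+a-q}2\dot k_{q+1,q+2}\Big)\Big\rangle\Big],\tag{3}$$
where $\dot k_{ij}=\dot k(x^i,x^j)$. The case $a=0$ is the derivative of $\mathbb E\langle\varphi\rangle$.

For $0<a\le1$, let $\phi_a=\frac1{na(1+a)}\log\mathbb Ee^{aF_n}$, and put $\phi_0=\mathcal D_n$. Let $\mathbb E_a$ be the expectation tilted by $e^{aF_n}$. Write $\xi_h(Q_{12})=\alpha_{12}+\beta_1+\beta_2+\gamma$ for the Hoeffding decomposition under the posterior. Then (3) gives
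$$\partial_h\phi_a=\tfrac12\mathbb E_a\langle\xi_h(Q_{12})\rangle,\qquad \tfrac2n\partial_h^2\phi_a=\mathbb E_a\langle\alpha_{12}^2\rangle+2a\,\mathbb E_a\langle\beta_1^2\rangle+\tfrac{a(1+a)}2\mathrm{Var}_a(\gamma).\tag{4}$$
In particular, $\phi_a$ is jointly convex in $\theta$. These identities and the next lemma hold for any prior on $\{|x|^2\le Cn\}$, whether or not the rows are independent.

Let $\Pi$ be the orthogonal projection onto the range of $\mathcal LI$, and let $\mathbb V$ be the space of symmetric matrices $V=\Pi V\Pi$. Note that $B_l=\Pi B_l\Pi$.

**Lemma 1.** *As a function of $t$ and $V\in\mathbb V$, $\phi=\phi_a(R+V,tS)$ satisfies*
$$0\preceq\nabla\phi\preceq C\Pi,\qquad \partial_t\phi\le\tfrac12\xi(2\nabla\phi)+\frac C{an}\operatorname{tr}\nabla^2\phi+Ca.\tag{5}$$

*Proof.* Form the overlaps from $x\Pi$ instead of $x$. By (4), $2\nabla\phi=\mathbb E_a\langle Q_{12}\rangle$, and $\partial_t\phi-\frac12\xi(2\nabla\phi)$ is at most $C$ times the total variance of $Q_{12}$. The last term of (4) bounds the variance of $\langle Q_{12}\rangle$ by $\frac C{an}\operatorname{tr}\nabla^2\phi$. The posterior variance of $Q_{12}$ is at most $\frac Cn|\mathrm{Cov}(\mathrm{vec}\,x\Pi)|=C\langle\alpha_{12}^2\rangle^{1/2}$, with $h=(\Pi,0)$. Its mean is at most $C(\operatorname{tr}\nabla^2\phi/n)^{1/2}\le Ca+\frac C{an}\operatorname{tr}\nabla^2\phi$. ∎

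If $u,u'$ are the last rows of $x,x'$ and $\bar Q=(x^\top x'-uu'^\top)/n$, then
$$n\xi_\theta(x^\top x'/n)=n\xi_\theta(\bar Q)+\big[u^\top(R+\mathcal L\bar Q)u'+\tfrac1n\xi(uu'^\top)\big].\tag{6}$$
The bracket is the kernel of the observations that involve the last row.

**Lemma 2.** *For i.i.d. rows, bounded $\theta$ and all real $a$, $\log\mathbb Ee^{a(F_n-\mathbb EF_n)}\le Ca^2n$.*

*Proof.* Given $(X,Z)$, $F_n$ is a $C\sqrt{n|\theta|}$-Lipschitz function of the noise; this holds for any bounded prior. The bracket in (6) is bounded. By Jensen's inequality in both directions, deleting the observations that involve one row changes $\mathbb E[F_n\mid X,Z]$ by at most $C$. This conditional mean therefore has bounded differences. Apply Gaussian concentration and McDiarmid's inequality. ∎

### 3.2 Alternative characterizations

Define
$$\ell_A(\theta)=\psi(A)-\tfrac12A\cdot M(A)+\tfrac12\xi_\theta(M(A)),\qquad b(A,A')=\psi(A)-\psi(A')-\tfrac12(A-A')\cdot M(A').$$
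The function $\ell_A$ is affine in $\theta$. With $D=M(A')-M(A)$ and $e=R+\mathcal LM(A)-A$, expansion gives
$$\ell_A(\theta)-\ell_{A'}(\theta)=b(A,A')-\tfrac12\xi(D)-\tfrac12e\cdot D.\tag{7}$$

**Lemma 3.** *The following hold uniformly on bounded sets.*

*(a) $b(A,A')\ge c|D|^2$ and $M(A)\succeq c\,\Sigma A\Sigma$.*

*(b) For each $Q\succeq0$ there is a bounded $A\succeq R$ with $\psi(A)-\frac12A\cdot Q+\frac12\xi_\theta(Q)=\ell_A(\theta)$. Moreover, $f=\max_A\ell_A$, with a bounded maximizer.*

*(c) If $\ell_A(\theta)\ge f(\theta)-\epsilon$ with $\epsilon\le1$, then $r(A,S)\le1+C\epsilon^{1/4}$ and*
$$\tfrac12\xi(D)\le(1+\kappa)\,b(A,A')+C\epsilon/\kappa\qquad\text{for all }\kappa\in(0,1].\tag{8}$$

*(d) Phases exist, they satisfy $r(A,S)\le1$, and $\theta\mapsto\mathcal Q^\star(\theta)$ has a closed graph.*

*Proof.* (a) The map $M$ is smooth up to the boundary, and $M'(A)V=\mathbb E[\Gamma_AV\Gamma_A]$ is a PSD operator. The posterior is equivalent to the prior, so $\Gamma_A$ has the same range as $\mathrm{Cov}(X_0\mid Z_0)$. Hence the null space $\mathsf N$ of $M'(A)$ does not depend on $A$. By compactness, $M'(A)$ lies between $c$ and $C$ on $\mathsf N^\perp$. Thus $D\in\mathsf N^\perp$, and each of $b(A,A')$, $|D|^2$ and $(A'-A)\cdot D$ is comparable to $|(A'-A)_\perp|^2$, where $\perp$ denotes projection onto $\mathsf N^\perp$. Comparison with the best linear estimator gives $M(A)\succeq\Sigma A^{1/2}(I+A^{1/2}\Sigma A^{1/2})^{-1}A^{1/2}\Sigma$.

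(b) Brouwer's theorem gives a solution of $A=R+\frac12\mathcal L(Q+M(A))$. For it, $\xi_\theta(Q)-\xi_\theta(M(A))=A\cdot(Q-M(A))$, which is the first claim. So $f\le\max\ell_A$ over a bounded set. Taking $Q=M(A)$ in (1) and using convexity of $\psi$ gives $f\ge\ell_A$ for all $A$.

(c) Take $A'=A+se$ in (7), with $0<s\le1$. This gives $cs|e_\perp|^2\le\epsilon+Cs^2|e_\perp|^2$, so $|e_\perp|^2\le C\epsilon$. For general $A'$, we then have $\frac12|e\cdot D|\le C\sqrt\epsilon|D|\le\kappa b+C\epsilon/\kappa$, and (8) follows from (7).

Suppose $r=r(A,S)>1$. The spectral radius of a completely positive map is an eigenvalue with a PSD eigenvector [19], so $\mathcal KV=rV$ for some $V\succeq0$ with $|V|=1$. Take $A'=A+s\mathcal LV$, and put $\mu=\mathcal LV\cdot M'(A)\mathcal LV\ge c$. Then $b=s^2\mu/4+O(s^3)$ and $\frac12\xi(D)=rs^2\mu/4+O(s^3)$. Apply (8) with $\kappa=s=\epsilon^{1/4}$.

(d) At a maximizer $A$ of $\ell_A(\theta)$, we may let $\epsilon\downarrow0$ in (c). This gives $r\le1$ and $e\in\mathsf N$. Hence $M(A+e)=M(A)$ and $\ell_{A+e}=\ell_A$, so $M(A)$ is a phase. Closedness follows from continuity. ∎

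The *characteristic* of a phase $Q$ is the segment
$$\theta(t)=(R+(1-t)\mathcal LQ,\ tS)=t\theta+(1-t)(A,0),\qquad 0\le t\le1 .$$
By affinity,
$$\ell_A(\theta(t))-\ell_{A'}(\theta(t))\ge(1-t)\,b(A,A').\tag{9}$$
So $Q$ remains a phase along this segment, with the same effective SNR. Integrating (4) along it gives
$$\mathcal D_n(\theta)-f(\theta)=\tfrac12\int_0^1\mathbb E\langle\xi(Q_{12}-Q)\rangle_{\theta(t)}\,dt.\tag{10}$$

### 3.3 The Gaussian process

Put $Q_i=M(A_i)$. Call $\omega=(S,A_1,A_2,J)$ *admissible* if $r(A_i,S)\le1$ and $J\in\mathcal P(A_1-\mathcal LQ_1,A_2-\mathcal LQ_2)$. By complete positivity, $\mathcal M(P)=M(A_1,A_2;J+\mathcal LP)$ then maps $\mathcal P(Q_1,Q_2)$ to itself. Also, $\mathcal P(Q_1,Q_2)=\{Q_1^{1/2}OQ_2^{1/2}:\|O\|\le1\}$, so this set is $\frac12$-Hölder in $(Q_1,Q_2)$ for the Hausdorff distance.

**Lemma 4.** *Let $\omega$ range over a bounded admissible set, and let $s\in[0,1]$. If $s\,r(A_i,S)\le1-\kappa$ for $i=1,2$, then $s\mathcal M$ is a contraction in some norm. Its fixed point satisfies*
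$$|P-P_s|\le C\kappa^{-C}|P-s\mathcal M(P)|,\qquad |P_s(\omega)-P_s(\omega')|\le C\kappa^{-C}|\omega-\omega'|^{1/2},\tag{11}$$
*for $P\in\mathcal P(Q_1,Q_2)$ and $\omega'$ obeying the same hypothesis. The function $K(\omega)=\int_0^1\chi(A_1,A_2;J+\mathcal LP_s)\,ds$ is Hölder continuous. If both spectral radii are less than one, then*
$$K(\omega)=\chi(A_1,A_2;J+\mathcal LP_1)-\xi(P_1).\tag{12}$$

*Proof.* Let $E_i=\sum_{j\ge0}(s\mathcal K_i)^jI$. Cramer's rule gives $I\preceq E_i\preceq C\kappa^{-d^2}I$, so
$$s\mathcal K_iE_i=E_i-I\preceq(1-c\kappa^{d^2})E_i .$$
Use the norm whose unit ball is $\mathcal P(E_1,E_2)$. The derivative of $\mathcal M$ is $V\mapsto\mathbb E[\Gamma_{A_1}(\mathcal LV)\Gamma_{A_2}]$, which maps this ball into $\mathcal P(\mathcal K_1E_1,\mathcal K_2E_2)$. This proves contraction and the first bound in (11). For the second, apply the first to the point of $\mathcal P(Q_1,Q_2)$ nearest to $P_s(\omega')$. Here we use that $M(\cdot,\cdot;\cdot)$, like $\chi$, is Lipschitz on bounded sets, by Gaussian interpolation.

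Splitting the integral at $1-\kappa$ gives $|K(\omega)-K(\omega')|\le C\kappa+C\kappa^{-C}|\omega-\omega'|^{1/2}$, which proves Hölder continuity. Finally, $\nabla_J\chi=M(A_1,A_2;J)$. The fixed point equation then shows that $s\chi(A_1,A_2;J+\mathcal LP_s)-\xi(P_s)$ has derivative $\chi(A_1,A_2;J+\mathcal LP_s)$ in $s$. This gives (12). ∎

Now take finitely many $A_i$ with $r(A_i,S)\le1$, and a PSD block matrix $[J_{ij}]$ with $J_{ii}=A_i-\mathcal LQ_i$. We claim that the pairwise fixed points satisfy
$$[P_s^{ij}]\succeq s[N_{ij}]\succeq0,\qquad N_{ij}=\mathbb E\mu_i\mu_j^\top,\quad \mu_i=\mathbb E[m_{A_i}\mid X_0,Z_0].\tag{13}$$
Indeed, suppose $[P^{ij}]\succeq0$ and $P^{ii}\preceq Q_i$. Write $g_i$ as $g_i^0$ plus an independent remainder, where $g^0$ has covariance $[J_{ij}+\mathcal LP^{ij}]$. The next iterate is $s$ times the second moment matrix of the vectors $\mathbb E[m_{A_i}\mid X_0,Z_0,g^0]$. It has the same two properties and dominates $s[N_{ij}]$. Iterating from zero proves (13).

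At the fixed point, $[\chi(A_i,A_j;J_{ij}+\mathcal LP_s^{ij})]$ is the covariance matrix of the variables $\mathbb E[\Psi_{A_i}\mid X_0,Z_0,g^0]$. Thus Definition 2 specifies a Hölder continuous covariance, and $G$ has a continuous version.

**Lemma 5.** *If $Q_1\ne Q_2$ are phases, then $\mathrm{Var}(G_{Q_1}-G_{Q_2})>0$.*

*Proof.* Conditionally on $(X_0,Z_0)$, project $\Psi_{A_1}-\Psi_{A_2}$ onto linear functions of $g^0$. The coefficients are $\mu_1$ and $-\mu_2$. By (13) and integration in $s$, the variance is at least
$$\xi(N_{11})+\xi(N_{22})-2\xi(N_{12})=\sum_l\mathbb E(\mu_1^\top B_l\mu_1'-\mu_2^\top B_l\mu_2')^2,$$
where primes denote an independent copy. Suppose this vanishes. Multiplying each difference by $X_0X_0'^\top$ and averaging gives $Q_1B_lQ_1=Q_2B_lQ_2$.

Two PSD matrices can be written as $Q_i=O\,\mathrm{diag}(q^i)\,O^\top$ with a common invertible $O$. If $(O^\top B_lO)_{jk}\neq0$, then $q^1_jq^1_k=q^2_jq^2_k$, and so $(q^1_j-q^2_j)(q^1_k-q^2_k)\le0$. It follows that $\xi(Q_1-Q_2)\le0$. But $\xi(Q_1-Q_2)=b(A_1,A_2)+b(A_2,A_1)>0$, a contradiction. ∎

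### 3.4 Example

Take the spiked Wigner model: $d=1$, $\theta=(0,s)$, no side information, and a centered prior of variance one. Suppose the phases are $0$ and $q>0$. Then $G_0=0$. With $v=\mathrm{Var}\,G_q$, Theorem 1 gives
$$I(X;Y_\theta)=n\hat{\mathcal I}_n-\sqrt{nv/2\pi}+o(\sqrt n).$$
If $r(2sq,s)<1$, then $v=\mathrm{Var}\,\Psi_{2sq}-sq^2$ by (12). At SNR $s+z/\sqrt n$, the normalized MMSE of $XX^\top$ tends to $1-q^2\,\mathbb P\big(\mathcal N(0,v)\le zq^2/2\big)$.

Several phases do coexist for some priors. Suppose $(\mathbb EX_0^3)^2>2$, the criterion of [20]. We have $M'(0)=1$ and $M''(0)=(\mathbb EX_0^3)^2-2$ [21]. Hence $f(0,\frac12)\ge\psi(A)-A^2/4>0$ for small $A$, and $s_c=\sup\{s:f(0,s)=0\}<\frac12$. As $s\downarrow s_c$, the phases are nonzero solutions of $q=M(2sq)$, and these stay away from zero. So $s_c$ has both a zero and a nonzero phase. The rate $n^{-1/2}$ is therefore attained.

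## 4 Proofs of main results

In this section, $\theta^\circ$ denotes the parameter in Theorem 1, and $\theta=(R,S)=\theta^\circ+h/\sqrt n$. Then $\frac12\theta^\circ\preceq\theta\preceq2\theta^\circ$, so $\Pi$ does not depend on $n$.

Restrict to the span of the support of $X_0$, and then project out the null space of $R+\mathcal LI$. Neither step changes the likelihood, and both map the fixed points in Definitions 1 and 2 bijectively, preserving their values. We may thus assume
$$\Sigma\succ0,\qquad R+\mathcal LI\succeq cI.$$
We also assume $S\neq0$, since otherwise the ordinary central limit theorem applies. The next two results are proved in Section 6.

**Proposition 1.** *Uniformly over bounded $R'\succeq0$ and $t\in[0,1]$,*
$$|\mathcal D_n(R',tS)-f(R',tS)|\le Cn^{-1/2}\log n .$$

For the comparison principle, fix $t_0>0$ and a sufficiently large constant $C_1$. Let $t_0\le t_1<t_2\le1$ with $\tau=t_2-t_1\ge(\log n)^{-4}$, and put
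$$a=(n\tau)^{-1/2},\qquad\eta=n^{-1/3},\qquad \mathbb V_1=\{V\in\mathbb V:\eta\Pi\preceq V\preceq C_1\tau\Pi\}.$$
Let $\mathcal A$ be the compact set of effective SNRs of phases of $(R+V,tS)$, over $t\in[t_0,1]$ and $0\preceq V\preceq C_1\Pi$.

**Proposition 2.** *Let $\mathsf p:\mathcal A\to[-\epsilon,\epsilon]$ be $C$-Lipschitz, and put $f_{\mathsf p}=\max_{A\in\mathcal A}\{\ell_A+\mathsf p(A)\}$. Suppose a smooth function $\phi$ satisfies (5) for $t\in[t_1,t_2]$ and $0\preceq V\preceq C_1\tau\Pi$. If $\phi(t_1,V)\le f_{\mathsf p}(R+V,t_1S)$ on $\mathbb V_1$, then*
$$\phi(t_2,0)\le f_{\mathsf p}(R,t_2S)+C\big(\tau\epsilon+\sqrt{\tau/n}\,\log n\big).$$
*This holds uniformly when $R$ is replaced by any bounded PSD matrix.*

### 4.1 Proof of Theorem 1

Take $t_2=1$, $\tau=(\log n)^{-4}$ and $\epsilon=n^{-1/2}\log^2n$. The error in Proposition 2 is then $o(n^{-1/2})$.

**Step 1: nearby regular problems.** Let $\mathcal V$ be a $1/n$-net of $\mathbb V_1$ of polynomial size. For $V\in\mathcal V$, choose a phase $Q_V$ of $\theta_V=(R+V,t_1S)$, with effective SNR $A_V$. Put
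$$d_V=f(\theta)-\ell_{A_V}(\theta)\ge0,\qquad \mathcal V_0=\{V\in\mathcal V:d_V\le3\epsilon\}.$$
By Lemma 3(d), $\max_V\mathrm{dist}(Q_V,\mathcal Q^\star(\theta^\circ))\to0$.

The points on the characteristics $\theta_V(t)$, $V\in\mathcal V_0$, form a regular family. Condition 1 holds because $R+\eta\Pi\succeq c\eta I$. Lemma 3(c) gives $r(A_V,t_1S)\le1-\tau/2$, which is condition 2. By (7), and (8) with $\kappa=\tau/2$,
$$(\ell_{A_V}-\ell_{A'})(\theta_V(t))\ge c\tau|M(A')-Q_V|^2-C\epsilon/\tau .$$
Hence $0\le f-\ell_{A_V}\le C(|V'|^2+\epsilon)/\tau$ at $\theta_V(t)+(V',0)$. Together with Proposition 1, this gives condition 3.

For a phase $Q$ of $\theta^\circ$, with effective SNR $A$, let $V=V(Q)$ be a net point nearest to $\tau\mathcal LQ+\eta\Pi$. Then $\theta_V=\theta^\circ(t_1)+O(\eta)$. By (9),
$$0\le(\ell_{A_V}-\ell_A)(\theta_V)\le-c\tau|Q_V-Q|^2+C\eta|Q_V-Q| .$$
Moving from $\theta_V$ to $\theta^\circ$ changes $\ell_{A_V}-\ell_A$ by $O(\tau|Q_V-Q|^2+\eta|Q_V-Q|)$. Therefore
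$$|Q_V-Q|\le C\eta/\tau,\qquad \ell_{A_V}(\theta)=f(\theta^\circ)+\frac{\xi_h(Q)+o(1)}{2\sqrt n}\qquad\text{for }V=V(Q).\tag{14}$$
In particular, $d_{V(Q)}\le\epsilon$.

**Step 2: their joint law.** Let $\mathcal G$ be the data at $(R,t_1S)$, including $Z$, and let $F_0$ be its free energy. Realize $\theta_V$ by adding the observation $XV^{1/2}+W''$, with the same $W''$ for all $V$. Realize $\theta$ by adding an independent observation with parameter $(0,\tau S)$. Put
$$\mathsf f_V=\frac{F_n(\theta_V)-nf(\theta_V)}{\sqrt n},\qquad \varrho(V,V')=|V-V'|+|Q_V-Q_{V'}|.$$
The following result is proved in Section 7.

**Proposition 3.** *Uniformly over $\mathcal V_0$:*

*(a) Each joint moment of fixed order of the $\mathsf f_V$ is within $O(n^{-1/13})$ of that of a centered Gaussian family with covariance $K(t_1S,A_V,A_{V'},R+V^{1/2}V'^{1/2})$.*

*(b) $\mathsf f_V-\mathsf f_{V'}=\widetilde O(\varrho(V,V')^{1/8}+n^{-1/12})$.*

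Let $y_V=\mathbb E[\mathsf f_V\mid X,\mathcal G]$ and $\bar F=\mathbb E[F_n(\theta)\mid X,\mathcal G]$. Gaussian concentration gives $\|y_V-\mathsf f_V\|_2\le C\sqrt\tau$ and $\|\bar F-F_n(\theta)\|_2\le C\sqrt{n\tau}$. By (a), (14) and continuity of $K$, the finite-dimensional laws of $Q\mapsto y_{V(Q)}$ converge to those of $G$.

We also need equicontinuity. By (a), Lemma 4 and Jensen's inequality, there is $\gamma>0$ such that
$$\mathbb E(y_V-y_{V'})^p\le C_p(\varrho^{\gamma p}+n^{-1/13})\qquad\text{for even }p .$$
Fix $p$ with $\gamma p>2d^2$, and take a maximal $n^{-1/(13\gamma p)}$-separated subset of $(\mathcal V_0,\varrho)$. On this subset the first term dominates. The points $(V,Q_V)$ lie in a bounded subset of $\mathbb R^{2d^2}$, so Kolmogorov's chaining bound applies. By (b) and a union bound, every other $y_V$ is uniformly within $o_{\mathbb P}(1)$ of the value at a nearest point of the subset. Thus, for every $\varepsilon>0$,
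$$\lim_{z\downarrow0}\limsup_n\mathbb P\Big(\max_{V,V'\in\mathcal V_0,\ \varrho(V,V')\le z}|y_V-y_{V'}|>\varepsilon\Big)=0.\tag{15}$$

**Step 3: revealing a label.** Let $T$ be a function of $(X,\mathcal G)$ with polynomially many values. Let $\imath=-\log\mathbb P(T\mid\mathcal G)$, evaluated at the realized value, so that $\mathbb E\imath\le C\log n$. Consider an added observation. Its free energy under the prior $\mathbb P(X\in\cdot\mid\mathcal G)$ is $F_n-F_0$. Let $F^T$ be its free energy under $\mathbb P(X\in\cdot\mid\mathcal G,T)$. Then
$$F^T\le F_n-F_0+\imath,\qquad \mathbb E[F^T\mid\mathcal G,T]\ge\mathbb E[F_n-F_0\mid\mathcal G,T].\tag{16}$$
The first inequality holds because the refined prior has density at most $e^\imath$. The second is nonnegativity of relative entropy. Also, $|\mathbb E[F_n-F_0\mid X,\mathcal G]|\le Cn$ by Jensen's inequality, so $T$ may record such conditional means rounded to integers.

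**Step 4: upper bound.** By Proposition 1 and Lemma 2, the event $\{\max_V\sqrt n|y_V|\le n\epsilon\}$ has probability tending to one. On this event,
$$U=\max_{V\in\mathcal V}\{\sqrt n\,y_V-nd_V\}$$
lies in $[-2n\epsilon,n\epsilon]$ and is attained in $\mathcal V_0$, because $d_{V(Q)}\le\epsilon$. Let $T=(\lceil U\rceil,\lceil\bar F-F_0\rceil)$ on this event, and let $T$ be a dummy symbol otherwise.

Condition on $(\mathcal G,T)$ within the event, and put
$$\mathsf p(A)=\min\{\epsilon,\ \lceil U\rceil/n+f(\theta)-\ell_A(\theta)\}\in[-2\epsilon,\epsilon].$$
Then $\sqrt n\,y_V\le n\,\mathsf p(A_V)$ for all $V\in\mathcal V$, and $nf_{\mathsf p}(\theta)\le nf(\theta)+\lceil U\rceil$.

Let $\phi(t,V)=\phi_a(V,(t-t_1)S)$, computed for the refined prior. It satisfies (5) by Lemma 1. Gaussian concentration given $X$, together with (16), yields
$$n\phi(t_1,V)\le\operatorname*{ess\,sup}_X\mathbb E[F^T\mid X,\mathcal G]+Can\tau\le nf_{\mathsf p}(\theta_V)-F_0+\imath+C\sqrt{n\tau}.$$
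This holds on $\mathcal V$, and hence on $\mathbb V_1$ by Lipschitz continuity. Apply Proposition 2 to $\phi$ minus a constant. For the added observation $(0,\tau S)$, (16) and Jensen's inequality give
$$\bar F-F_0-1\le\mathbb E[F^T\mid\mathcal G,T]\le n(1+a)\phi(1,0)\le n\phi(1,0)+C\sqrt{n\tau},$$
where we used $\phi(1,0)\le C\tau$. Therefore $\bar F\le nf(\theta)+U+o_{\mathbb P}(\sqrt n)$. Since $\ell_{A_V}(\theta)\le f(\theta^\circ)+\xi_h(Q_V)/(2\sqrt n)$, we obtain
$$\frac{\bar F-nf(\theta^\circ)}{\sqrt n}\le\max_{V\in\mathcal V_0}\big\{y_V+\tfrac12\xi_h(Q_V)\big\}+o_{\mathbb P}(1).\tag{17}$$

**Step 5: lower bound.** Fix a phase $Q$ of $\theta^\circ$ and let $V=V(Q)$. Now let $T$ record the rounded values of $\bar F-F_0$ and $\mathbb E[F_n(\theta_V)-F_0\mid X,\mathcal G]$. The function $\mathbb E[F^T\mid\mathcal G,T]$ is convex in the added parameter. Evaluate its tangent at $(V,0)$ at the point $(0,\tau S)$. By (4) and (16),
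$$\bar F\ge nf(\theta_V)+\sqrt n\,y_V+\tfrac n2\,\mathbb E\big[\langle\tau\xi(Q_{12})-V\cdot Q_{12}\rangle^T\mid\mathcal G,T\big]-\imath-2,$$
where $\langle\cdot\rangle^T$ is the refined posterior at $\theta_V$.

Theorem 4(a) remains valid for this posterior. Indeed, if $T$ has $N$ values, the refined posterior has density at most $Nn^p$ with respect to the original one, outside an event of probability $n^{-p}$.

Expand the bracket around $Q_V$. Its gradient there is $\tau\mathcal LQ_V-V=O(\eta)$, by (14). Replacing $Q_{12}$ by $Q_V$ therefore costs $n\,\widetilde O(\eta n^{-7/24}+n^{-7/12})=o_{\mathbb P}(\sqrt n)$. Since $f(\theta_V)+\frac12(\tau\xi(Q_V)-V\cdot Q_V)=\ell_{A_V}(\theta)$, equation (14) gives
$$\frac{\bar F-nf(\theta^\circ)}{\sqrt n}\ge y_{V(Q)}+\tfrac12\xi_h(Q)-o_{\mathbb P}(1).\tag{18}$$

**Step 6: conclusion.** Apply (18) on a finite net of $\mathcal Q^\star(\theta^\circ)$, and use (15) to reduce (17) to the same net. Let $n\to\infty$ and then let the mesh tend to zero. This proves (2). Tightness and Lemma 2 give uniform integrability, so the means converge. Taking $h=0$ gives the expansion of $\mathcal I_n$, and Lemma 5 gives the last assertion. ∎

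### 4.2 Proof of Theorem 3

A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer [22, Lemma 2.6]. This applies by Lemma 5.

Put $h'=(R',S')$. By Theorem 1, the convex functions
$$s\mapsto\sqrt n\,\big[\mathcal D_n(\theta^\circ+(h+sh')/\sqrt n)-f(\theta^\circ)\big]$$
converge to $\mathbb E\max_Q\{G_Q+\frac12\xi_{h+sh'}(Q)\}$. The limit is differentiable at $s=0$, with derivative $\frac12\mathbb E\,\xi_{h'}(Q_h)$. Hence the derivatives converge, and (4) gives $\mathbb E\langle\xi_{h'}(Q_{12})\rangle\to\mathbb E\,\xi_{h'}(Q_h)$. The left side in the theorem equals $\mathbb E\,\xi_{h'}(X^\top X/n)-\mathbb E\langle\xi_{h'}(Q_{12})\rangle$. ∎

## 5 Overlap concentration: Proof of Theorem 4

Write $m=\langle x\rangle$, $\tilde x=x-m$ and $\Delta_{ij}=Q_{ij}-Q$.

### 5.1 A first estimate

Realize the linear observation as one with parameter $R-2\delta I$, together with the path $sX+W_s$, $0\le s\le2\delta$, where $W_s$ is a Brownian motion. Let $m_s$ be the posterior mean at time $s$. The increment of the free energy over $[0,\delta]$ is [16]
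$$\int_0^\delta\big(m_s\cdot X-\tfrac12|m_s|^2\big)ds+\int_0^\delta m_s\cdot dW_s .$$
By condition 3 and Lemma 2, it equals $\frac{n\delta}2\operatorname{tr}Q+\widetilde O(\sqrt n)$. Put
$$v=\frac1\delta\int_0^\delta m_s\,ds,\qquad H(w)=\frac{w^\top X+X^\top w-w^\top w}n .$$
Concavity gives $\operatorname{tr}H(v)\ge\operatorname{tr}Q-\widetilde O(n^{-1/6})$.

Conversely, let $w$ be any function of the data and replicas with $|w|\le C\sqrt n$. For a unit vector $e$, add the observation $Y'=\sqrt\delta Xe+W''$, and let $L'$ be its conditional likelihood ratio. The variable $\exp(\sqrt\delta\,we\cdot Y'-\frac\delta2|we|^2)/L'$ has mean one. Also, $\log L'=\frac{n\delta}2e^\top Qe+\widetilde O(\sqrt n)$. Markov's inequality and a net of vectors $e$ give
$$H(w)\preceq Q+\widetilde O(n^{-1/6})I .$$

It follows that $H(v)=Q+\widetilde O(n^{-1/6})$. Apply the upper bound to $v\pm n^{-1/12}wE$, for each matrix unit $E$, and take traces. This gives $w^\top(X-v)/n=\widetilde O(n^{-1/12})$. Take in turn $w=v$, $w=x^1$ and $w=m-v$, and use that $(x^1,v)$ has the law of $(X,v)$. We obtain
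$$\Delta_{12}=\widetilde O(n^{-1/12}),\qquad |m-v|^2/n=\widetilde O(n^{-1/12}).\tag{19}$$

We record two bounds on posterior fluctuations. First, suppose $w$ depends only on the part of the data with parameter $(R-sI,S)$. The remaining observation reveals $w^\top X$ up to Gaussian noise of size $|w|/\sqrt s$. Subtracting posterior means gives
$$\|w^\top\tilde x\|_{L^p}\le C_p\|w\|_{L^p}/\sqrt s.\tag{20}$$
Second, for even $p$ and any $w$ not depending on $x$, Cauchy–Schwarz applied to $w^{\otimes p}\cdot\langle\tilde x^{\otimes p}\rangle$ gives
$$\langle(w\cdot\tilde x)^p\rangle\le|w|^p\langle(\tilde x^1\cdot\tilde x^2)^p\rangle^{1/2}.\tag{21}$$

### 5.2 Cavity estimates

Replace the bracket in (6) by $s$ times itself plus $(1-s)u^\top Au'$. Write $\nu_s$ for $\mathbb E\langle\cdot\rangle$ in this model, and use a bar for quantities computed without the last row. Under $\nu_0$, the last rows $u^i$ are replicas for the single-letter channel $A$, independent of the other rows. The kernel velocity is
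$$\dot k_{ij}=u^{i\top}(\mathcal L\bar\Delta_{ij})u^j+O(1/n).$$
It is bounded, so (3) and Grönwall's inequality give $\nu_s(\varphi)\le C\nu_{s'}(\varphi)$ for $\varphi\ge0$ and all $s,s'$.

**Lemma 6.** *In a regular family, suppose $\Delta_{12}=\widetilde O(\sigma)$ with $n^{-1/2}\le\sigma\le1$. Then $\tilde x^{1\top}\tilde x^2/n=\widetilde O(n^{-1/2}+\sigma^2)$. If also $m^\top\tilde x/n=\widetilde O(\beta)$, then $\Delta_{12}=\widetilde O(n^{-1/2}+\sigma^2+\beta)$.*

*Proof.* Let $\zeta$ be either $(u^1-u^3)(u^2-u^4)^\top$ or $u^1u^{2\top}-Q$. Let $\Xi$ be the average of the same expression over all rows, and put $\Xi'=(I-\mathcal K)\Xi$. For even $p$, put $\varphi=|\Xi'|^{p-2}\Xi'$ and $z=\|\Xi'\|_{L^p}+1/n$.

Row symmetry gives $\nu_1(\varphi\cdot\Xi)=\nu_1(\varphi\cdot\zeta)$. Also, $\nu_s|\varphi-\bar\varphi|\le Cz^{p-2}/n$ and $\nu_0(\bar\varphi\cdot\zeta)=0$. Expand $\nu_s(\bar\varphi\cdot\zeta)$ to first order at $s=0$. By (3) and Hölder's inequality, the remainder is $\widetilde O(\sigma^2)z^{p-1}$. The first-order term factorizes under $\nu_0$. Returning it to $\nu_1$ and removing the bars causes errors of the same two sizes. Thus
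$$\nu_1\Big(\varphi\cdot\big(\Xi-\sum w_{ij}\mathcal K_{ij}\Delta_{ij}\big)\Big)=\widetilde O(\sigma^2)z^{p-1}+O(z^{p-2}/n),\tag{22}$$
where $w_{ij}$ are the weights in (3) at $a=0$, and $\mathcal K_{ij}V=\nu_0\big(\zeta\,u^{i\top}(\mathcal LV)u^j\big)$.

For the first choice of $\zeta$, only the pairs $(1,2),(1,4),(3,2),(3,4)$ contribute. The sum is $\mathcal K(\Delta_{12}-\Delta_{14}-\Delta_{32}+\Delta_{34})=\mathcal K\Xi$, so $z=\widetilde O(n^{-1/2}+\sigma^2)$. By condition 2 and Cramer's rule, $(I-\mathcal K)^{-1}=\widetilde O(1)$, so the same bound holds for $\Xi$. Averaging over replicas 3 and 4 proves the first claim.

For the second choice, the pairs are $(1,2),(1,3),(3,2),(3,4)$, with weights $1,-1,-1,1$. Direct multiplication gives $\sum w_{ij}\mathcal K_{ij}=\mathcal K$. By the first claim, $\Delta_{ij}-\Delta_{12}=\widetilde O(n^{-1/2}+\sigma^2+\beta)$. Substituting in (22) proves the second claim. ∎

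Now write $m=v+(m-v)$. Apply (20) to $v$ with $s=\delta$, and apply (21), (19) and Lemma 6 to $m-v$. We may take
$$\beta=n^{-1/3}+n^{-1/24}(n^{-1/4}+\sigma).$$
Thus any bound $\sigma\le n^{-1/12}$ improves to $n^{-7/24}+n^{-1/24}\sigma$. Finitely many iterations, starting from (19), prove part (a).

### 5.3 Two coupled problems

Delete the last row, and let $\bar m_1,\bar m_2$ be the posterior means in the two reduced problems. The comparison $\nu_0\le C\nu_1$ transfers our bounds on $\Delta_{12}$ and $\Xi$ to them. Put $P=x^\top x'/n$. By Jensen's inequality and (21), in the reduced problems,
$$\bar m_i^\top\bar m_i/n-Q_i=\widetilde O(n^{-1/4}),\qquad \bar P-\bar m_1^\top\bar m_2/n=\widetilde O(n^{-1/4}).$$
Let $P^\circ$ be the projection of $\bar m_1^\top\bar m_2/n$ onto $\mathcal P(Q_1,Q_2)$. Hölder continuity of this set gives $\bar P-P^\circ=\widetilde O(n^{-1/8})$.

Condition on all variables that do not involve the last row. Interpolate both last-row kernels as before, ending at single-letter channels with cross-covariance $J+\mathcal LP^\circ$. The velocity of the cross-kernel is $u^\top\mathcal L(\bar P-P^\circ)u'+O(1/n)$.

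Gaussian integration by parts expresses $\frac d{ds}\nu_s(\varphi)$ as a finite combination of terms $\nu_s(\varphi\dot k)$. Here $\dot k$ is evaluated at two distinct replicas, or at a replica and $X$. The diagonal terms cancel against the term $-\frac12k(x,x)$ in the log-likelihood. The measures $\nu_s$ are again comparable, so all these velocities are $\widetilde O(n^{-1/8})$.

Extend $\mathcal M$ to a Lipschitz map by composing it with the projection. Put $\Xi=P-\mathcal M(P)$, $\varphi=|\Xi|^{p-2}\Xi$ and $z=\|\Xi\|_{L^p}+1/n$. Under $\nu_0$, the mean of $uu'^\top$ given the reduced problems and their replicas is $\mathcal M(P^\circ)$. Row symmetry and the interpolation therefore give
$$\nu_1|\Xi|^p=\nu_1\big(\varphi\cdot(uu'^\top-\mathcal M(P))\big)=\widetilde O(n^{-1/8})z^{p-1}+O(z^{p-2}/n).$$
Hence $\Xi$, and therefore $P^\circ-\mathcal M(P^\circ)$, is $\widetilde O(n^{-1/8})$. Now (11) proves part (b). ∎

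## 6 Comparison principle: Proofs of Propositions 1 and 2

### 6.1 Proof of Proposition 2

Let $\lambda=C_3/(an)=C_3\sqrt{\tau/n}$, with $C_3\ge1$ chosen below. Summing over a $1/n$-net of $\mathcal A$ of polynomial size, define
$$w(t,V)=\lambda\log\sum_A\exp\frac{\ell_A(R+V,tS)+\mathsf p(A)}\lambda .$$
Then $f_{\mathsf p}-C/n\le w\le f_{\mathsf p}+C\lambda\log n$. Let $\mathbb E_\pi$ average with the normalized weights in this sum. Put $\bar Q=\mathbb E_\pi M(A)$ and $\mathsf v=\mathbb E_\pi|M(A)-\bar Q|^2$. Then
$$\partial_tw=\tfrac12\mathbb E_\pi\xi(M(A)),\qquad 2\nabla w=\Pi\bar Q\Pi,\qquad \operatorname{tr}\nabla^2w\le\mathsf v/\lambda .$$

Although $\xi$ need not be convex, it satisfies an approximate strong Jensen inequality for these weights. Apply Lemma 3(b) to $\bar Q$ at $(R+V,tS)$, and call the resulting matrix $A^\circ$. At this parameter,
$$f-2\epsilon-C\lambda\log n\le\mathbb E_\pi\ell_A=\ell_{A^\circ}-\mathbb E_\pi b(A^\circ,A)+\tfrac t2\big(\mathbb E_\pi\xi(M(A))-\xi(\bar Q)\big).$$
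We have $\ell_{A^\circ}\le f$, $\mathbb E_\pi b(A^\circ,A)\ge c\mathsf v$ and $t\ge t_0$. Hence
$$\partial_tw\ge\tfrac12\xi(\bar Q)+c\mathsf v-C(\epsilon+\lambda\log n).\tag{23}$$

We handle the boundary of the cone with moving barriers. Put
$$\tilde V=V-\eta\,\frac{t_2-t}\tau\,\Pi,\qquad g=C_2(t_2-t)+\tau-\operatorname{tr}\tilde V,$$
where $C_2$ is chosen below and $C_1\ge C_2+2$. Determinants and inverses are taken on the range of $\Pi$. On the region where $\tilde V\succ0$ and $g>0$, consider
$$\Theta=\phi-w+\lambda\log\det\tilde V+\lambda\log g-\Lambda(t-t_1).$$
It tends to $-\infty$ at the lateral boundary, so it attains its maximum. Suppose this happens at a time $t>t_1$. With $D=2\lambda\tilde V^{-1}$ and $y=2\lambda/g$, the conditions for a maximum give
$$2\nabla\phi=\Pi\bar Q\Pi+y\Pi-D,\qquad \operatorname{tr}\nabla^2\phi\le\frac C\lambda(\mathsf v+|D|^2+y^2),$$
$$\Lambda\le\partial_t\phi-\partial_tw+\frac{C\eta}\tau|D|-\frac{C_2}2y.$$
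Pairing the first equation with $\tilde V$ and adding $yg=2\lambda$ gives $y(\operatorname{tr}\tilde V+g)\le C\operatorname{tr}\tilde V+C\lambda$. Since $\operatorname{tr}\tilde V+g\ge\tau\gg\lambda$, we get $y\le C$. Also, $\nabla\phi\succeq0$ gives $0\preceq D\preceq\Pi\bar Q\Pi+y\Pi$. Positivity of $\mathcal L$ then yields
$$\xi(2\nabla\phi)\le\xi(\bar Q)+Cy-\tfrac12\bar Q\cdot\mathcal LD .$$

Every $A\in\mathcal A$ satisfies $A\succeq t_0\mathcal LM(A)$. By Lemma 3(a),
$$\bar Q\succeq c\,\Sigma(\mathcal L\bar Q)\Sigma\succeq c\,\Sigma(\mathcal LD-y\mathcal L\Pi)\Sigma .$$
Moreover, $\Sigma\succ0$ and $\operatorname{tr}\mathcal LD=\mathcal LI\cdot D\ge c|D|$. Hence $\bar Q\cdot\mathcal LD\ge c|D|^2-Cy$. Combining these bounds with (5) and (23),
$$\Lambda\le\Big(\frac C{C_3}-c\Big)(\mathsf v+|D|^2)+\Big(C-\frac{C_2}2\Big)y+\frac{C\eta}\tau|D|+C(a+\epsilon+\lambda\log n).$$

The constant $C$ multiplying $y$ does not depend on $\mathcal A$, since the constants $c$ may be taken at most one. We can therefore choose first $C_2$, then $C_1$, and then $C_3$, so that
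$$\Lambda\le C(a+\epsilon+\lambda\log n+\eta^2/\tau^2).$$
Take $\Lambda$ to be twice this bound. The maximum must then occur at $t_1$, where $V\in\mathbb V_1$ and so $\Theta\le C\lambda$. Evaluate $\Theta$ at $(t_2,\Pi/n)$, and use $\phi(t_2,0)\le\phi(t_2,\Pi/n)$ and $\eta^2/\tau\le\sqrt{\tau/n}$. This gives the claim. ∎

### 6.2 Proof of Proposition 1

At $(A,0)$, the overlap is an average of i.i.d. matrices with mean $M(A)$. The tangent to the convex function $\mathcal D_n$ there is $\ell_A+O(1/n)$. Hence $\mathcal D_n\ge f-C/n$.

For a phase of $(R',tS)$, the interpolation of Section 5.2 gives, without any regularity assumption,
$$\nu_1|\Delta_{12}|^2=\nu_1\big(\bar\Delta_{12}\cdot(u^1u^{2\top}-Q)\big)+O(1/n)\le Ct\,\nu_1|\Delta_{12}|^2+C/n .$$
By (10), there is a constant $t_0>0$ such that $|\mathcal D_n-f|\le C/n$ for $t\le2t_0$.

For $t_2\ge2t_0$, take $t_1=t_0$, $\mathsf p=0$ and $\phi(t,V)=\phi_a(R'+V,tS)$. Lemma 2 gives $\phi(t_0,V)\le f(R'+V,t_0S)+Ca$. Apply Proposition 2, and use $\mathcal D_n\le(1+a)\phi_a$. ∎

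## 7 Gaussian fluctuations: Proof of Proposition 3

Fix finitely many $V_i\in\mathcal V_0$, and abbreviate $A_i,Q_i,\theta_i(t)$. In this section, $\xi$ and $\mathcal L$ refer to $t_1S$. Put $J_{ij}=R+V_i^{1/2}V_j^{1/2}$, and let $P^{ij}$ be the fixed points at $s=1$, so that $P^{ii}=Q_i$. By (13), $[P^{ij}]$ is PSD, and hence so is $[\xi(P^{ij})]$. Let $(\gamma_i)$ be an independent centered Gaussian vector with the latter covariance.

Couple the problems $\theta_i(t)$ with common $X,Z,W'$ and with linear noise covariance $[J_{ij}+(1-t)\mathcal LP^{ij}]$. The fixed point in Theorem 4(b) is then $P^{ij}$ for every $t$. Put
$$U_i(t)=\frac{F_n(\theta_i(t))-nf(\theta_i(t))}{\sqrt n}+\sqrt t\,\gamma_i .$$
These variables are $\widetilde O(1)$ by Proposition 1 and Lemma 2.

Let $Q^{ij}$ be the overlap of independent replicas from problems $i$ and $j$. Including the term $\sqrt{nt}\,\gamma_i$, the covariance of the Gaussian parts of their log-likelihoods has velocity
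$$n\big[\xi(Q^{ij})-\mathcal LP^{ij}\cdot Q^{ij}+\xi(P^{ij})\big]=n\,\xi(Q^{ij}-P^{ij}).$$
The mean of the centered log-likelihood at $x$ has velocity $n\xi(x^\top X/n-Q_i)-\frac n2\xi(x^\top x/n-Q_i)$. For a polynomial $\varphi$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\varphi(U)=\sqrt n\sum_i\mathbb E\Big[\partial_i\varphi\,\big\langle\xi(x^\top X/n-Q_i)-\tfrac12\xi(Q^{ii}-Q_i)\big\rangle_i\Big]+\frac12\sum_{i,j}\mathbb E\big[\partial_{ij}\varphi\,\langle\xi(Q^{ij}-P^{ij})\rangle\big].\tag{24}$$
By Theorem 4, the coefficients of $\partial_i\varphi$ are $\widetilde O(n^{-1/12})$, and those of $\partial_{ij}\varphi$ are $\widetilde O(n^{-1/4})$.

The vector $U(0)$ is a normalized sum of i.i.d. centered vectors with bounded moments of every order and covariance $\chi(A_i,A_j;J_{ij}+\mathcal LP^{ij})$. The vector $U(1)$ is $(\mathsf f_{V_i}+\gamma_i)$. By (24), their moments, and hence their cumulants, agree up to $O(n^{-1/13})$. Subtracting the cumulants of $\gamma$ and using (12) proves (a).

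For (b), put $z(t)=\|U_1(t)-U_2(t)\|_{L^p}$ with even $p\ge4$. The matrix square root is $\frac12$-Hölder, so (11) gives $P^{12}-Q_1=\widetilde O(\varrho^{1/4})$. Rosenthal's inequality then gives $z(0)=\widetilde O(\varrho^{1/8}+n^{-1/4})$. By (24) and Young's inequality, $\frac d{dt}z^p\le z^p+\widetilde O(n^{-p/12})$. Finally, $\|\mathsf f_{V_1}-\mathsf f_{V_2}\|_{L^p}\le z(1)$ by Jensen's inequality. ∎

## 8 Constant-order term: Proof of Theorem 2

By (9), $Q$ is the only phase along its characteristic. On this segment, the map $A\mapsto A-t\mathcal LM(A)$ has an invertible derivative, because $r(A,S)<1$. By Lemma 3(d) and the implicit function theorem, every $(R',tS)$ near the segment has a unique phase, which depends smoothly on $(R',t)$. By Proposition 1, these points form a regular family.

We first improve Theorem 4(a). Suppose $\Delta_{12}=\widetilde O(\sigma)$ on a neighborhood of the segment, with $n^{-1/2}\le\sigma\le n^{-1/4}$. At a point of a smaller neighborhood, let $m_j$ be the posterior mean for nested data with linear parameter $R'-\delta_jI$. Here $\delta_j=c2^{-j}$, and we stop at an index $j_*$ with $\delta_{j_*}\asymp\sigma$.

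Each $\operatorname{tr}H(m_j)$ is within $\widetilde O(\sigma)$ of the trace of the corresponding phase. Taking conditional expectations of differences gives
$$|m_j-m_{j-1}|^2=\widetilde O(n\delta_j),\qquad |m-m_{j_*}|^2=\widetilde O(n\sigma).$$
Apply (20) to $m_0$ and to the $O(\log n)$ increments, and apply (21) to $m-m_{j_*}$. Lemma 6 then improves $\sigma$ to $\sigma^{1/2}n^{-1/4}$. By iteration, $\Delta_{12}=\widetilde O(n^{-1/2})$ uniformly on the segment.

At $\theta(t)$, put $v_{ij,i'j'}=n\,\mathbb E\langle\Delta_{ij}\otimes\Delta_{i'j'}\rangle$ for $i\neq j$ and $i'\ne j'$. By replica symmetry, these form a finite vector $v_n(t)=\widetilde O(1)$. Let $\zeta_{ij}=u^iu^{j\top}-Q$. Use row symmetry to replace $\Delta_{12}$ by $\zeta_{12}$, split off the last-row term $\zeta_{i'j'}/n$ of $\Delta_{i'j'}$, and expand as in (22). For $i',j'\le4$, this gives
$$v_{12,i'j'}=\nu_0(\zeta_{12}\otimes\zeta_{i'j'})+t\sum w_{ij}(\mathcal K_{ij}\otimes\mathrm{id})\,v_{ij,i'j'}+\widetilde O(n^{-1/2}).$$
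Here the weights are those for $q=4$, and $\mathcal K_{ij}$ is formed from $\zeta_{12}$ and $S$. The effective SNR is constant along the segment, so the system reads $(I-t\mathbf K)v_n=\mathbf s+\widetilde O(n^{-1/2})$, with fixed single-letter coefficients $\mathbf K$ and $\mathbf s$.

The function $v(t)=(I-t\mathbf K)^{-1}\mathbf s$ is rational. For small $\gamma>0$, we have $v_n-v=\widetilde O(n^{-1/4})$ at distance at least $n^{-\gamma}$ from the zeros of $\det(I-t\mathbf K)$. A pole in $[0,1]$ would contradict $v_n=\widetilde O(1)$. So $v$ is bounded on $[0,1]$, and $\int_0^1|v_n-v|\,dt\to0$. By (10),
$$n(\hat{\mathcal I}_n-\mathcal I_n)(\theta)\longrightarrow\frac12\int_0^1S\cdot v_{12,12}(t)\,dt.\tag{25}$$

It remains to check the assumptions for almost every $R$. For each phase $Q$, the matrix $Q/2$ is a subgradient of the convex function $f(\cdot,S)$, so the phase is almost everywhere unique. If $r(A,S)=1$, then $1$ is an eigenvalue of $\mathcal K$ on symmetric matrices. In that case $R$ is a critical value of $A\mapsto A-\mathcal LM(A)$. By Sard's theorem, such values form a null set. ∎
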